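\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,enumitem}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{ssmptn}[thrm]{Assumption}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\wstar}{\stackrel{\ast}{\rightharpoonup}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bx}{\bar x}
\newcommand{\bu}{\bar u}
\newcommand{\bp}{\bar p}
\newcommand{\hp}{\hat p}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hnu}{\hat\nu}
\newcommand{\hla}{\hat\lambda}

\begin{document}

\title[Convergence of interior point methods in optimal control]
{Convergence of interior point methods in optimal control:
a counterexample and a short proof of the corrected theorem}
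\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study logarithmic barriers for optimal control problems with pure state and mixed constraints. A theorem of Malisani states that the stationary points of the barrier problems converge, along a subsequence, to a stationary point of the constrained problem, with $L^1$-convergence of the controls. We show that this statement is false, even for global minimizers. We then give a short proof that its whole conclusion holds if and only if the controls and initial states have a strongly convergent subsequence. For control-affine dynamics, bounded initial states suffice for all the conclusions except that the controls may converge only weakly. No strong convexity is assumed.
\end{abstract}

\maketitle

\section{Introduction}

Interior point methods replace the inequality constraints of an optimal control problem by a barrier whose weight tends to zero. Our subject is the convergence of the resulting primal and dual variables when both pure state and mixed constraints are present. In \cite{Lasdon,Graichen,MCP}, states and controls are shown to converge for strongly convex problems with a unique solution. In \cite{BG,Weiser}, dual variables are treated as well, for control constraints and under comparable hypotheses. In \cite{Schiela,Azmi}, barriers for state constraints are studied for partial differential equations. In \cite{MalAffine}, Malisani states a primal and dual convergence theorem without strong convexity for problems affine in the control, and in \cite[Theorem 2.17]{Mal} he extends it to nonlinear problems. This last statement is the one examined here. All references to \cite{MalAffine,Mal} are to the arXiv versions.

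That theorem cannot be proved as stated, because it is false. We give a smooth problem satisfying all its assumptions in which global minimizers of the barrier problems oscillate faster and faster. The controls have no $L^1$-convergent subsequence, and the limit of the states is not a trajectory of the system. What is missing is compactness of the primal variables, and nothing else: we prove the whole conclusion whenever the controls and initial states have a strongly convergent subsequence, a condition that is obviously necessary. We also give a sufficient condition for this compactness, and a result for control-affine dynamics that does not need it.

The proof is short because it needs no a priori bound on the multipliers. In \cite[Appendices A and B]{Mal}, such bounds are sought for local minimizers through cost comparisons and interiority estimates. Here we divide the multipliers by their size, pass to the limit once, and observe that Robinson's condition forbids a zero cost multiplier. This normalization is the classical Fritz John argument. It is familiar from the theory of asymptotic optimality conditions, for which we refer to \cite{BKMW} in Banach spaces and to \cite{Moreira} in optimal control. The latter work, which is the closest in method, also starts from $L^1$-convergent controls; it has no pure state constraints and assumes an integrable bound on the multiplier terms. The compactness step by the Gr\"onwall and Arzel\`a--Ascoli theorems and the inward direction in Lemma~\ref{lem:mixed} also appear in \cite{Mal}. The use of strict convexity to turn weak into strong convergence is classical \cite{Visintin}.

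Section~\ref{sec:problem} sets out the problem, the assumptions and the results. Section~\ref{sec:prelim} proves four elementary lemmas, and Section~\ref{sec:existence} extracts convergent subsequences. The corrected theorem is proved in Section~\ref{sec:proof} and carried over to the primal-dual method in Section~\ref{sec:pd}. The counterexamples are in Section~\ref{sec:examples}, which can be read directly after Section~\ref{sec:problem}.

\medskip
\noindent\textbf{Notations.}
Functions of time are defined on $[0,T]$. We write $|\cdot|$ for the Euclidean norm, $a\cdot b$ for the scalar product, and $\one$ for the vector $(1,\dots,1)$. Vector inequalities are componentwise, and the subscripts $x$ and $u$ denote partial derivatives. For $y$ in the space $\BV$ of functions of bounded variation, $\dd y$ is the measure on $[0,T]$ given by Stieltjes integration, so jumps at $0$ and $T$ are counted. The symbol $\wstar$ denotes weak~$\ast$ convergence of measures or of $L^\infty$ functions.

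\section{Problem statement and main results}\label{sec:problem}

\subsection{Optimal control problem}
For fixed $T>0$, consider the following problem in $x\in W^{1,\infty}([0,T];\R^n)$ and $u\in L^\infty([0,T];\R^m)$:
\begin{subequations}\label{eq:ocp}
\begin{gather}
\min\ J(x,u):=\varphi(x(T))+\int_0^T\ell(x,u)\,\dd t,\\
\dot x=f(x,u)\ \text{ a.e.},\qquad h(x(0),x(T))=0,\label{eq:dyn}\\
g(x)\le0\ \text{ on }[0,T],\qquad c(x,u)\le0\ \text{ a.e.}\label{eq:ineq}
\end{gather}
\end{subequations}
The maps $g,c,h$ take values in $\R^{n_g},\R^{n_c},\R^{n_h}$. A pair $(x,u)$ satisfying \eqref{eq:dyn} and \eqref{eq:ineq} is \emph{admissible}. For $y\in\R^n$ we set $K(y):=\{w\in\R^m: c(y,w)\le0\}$.

\subsection{Main assumptions}
We use four of the seven assumptions of \cite{Mal}, numbered there 2.2, 2.6, 2.8 and 2.9.

\begin{ssmptn}\label{ass:smooth}
The data are of class $C^2$. The functions $\ell$ and $c_i$ are convex in $u$.
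\end{ssmptn}

\begin{ssmptn}\label{ass:bound}
The admissible controls form a bounded subset of $L^\infty$. Any family of solutions of $\dot x=f(x,u)$ on which $\norm{u}_{L^1}+|x(0)|$ is bounded is uniformly bounded.
\end{ssmptn}

\begin{ssmptn}\label{ass:licq}
For each admissible $(x,u)$ there are $\beta,\gamma>0$ such that, for a.e.\ $t$,
\[
|c_u(x(t),u(t))^\top\eta|\ge\gamma|\eta|
\]
for all $\eta\in\R^{n_c}$ supported in $I(t):=\{i: c_i(x(t),u(t))\ge-\beta\}$.
\end{ssmptn}

\begin{ssmptn}[Robinson's condition]\label{ass:rob}
For each admissible $(x,u)$ and all $(e_g,e_c,e_h)$ in some neighborhood of $0$ in $C^0\times L^\infty\times\R^{n_h}$, there is $(z,v)\in W^{1,\infty}\times L^\infty$ with $\dot z=f_xz+f_uv$ and
\begin{equation}\label{eq:rob}
g+g'z\le e_g,\qquad c+c_xz+c_uv\le e_c,\qquad h_{x(0)}z(0)+h_{x(T)}z(T)=e_h.
\end{equation}
Here all the data are evaluated along $(x,u)$.
\end{ssmptn}

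\begin{rmrk}\label{rem:sign}
In \cite{Mal} the cone in Robinson's condition is printed with the opposite sign, which reverses the two inequalities in \eqref{eq:rob}. We use the usual sign \cite[Section 2.3.4]{BS}. Our two theorems hold under either reading. The reversed condition implies \eqref{eq:rob}: apply it to $-(e_g,e_c,e_h)$, change the sign of $(z,v)$, and use $g,c\le0$. Remark~\ref{rem:signexample} adapts the counterexample.
\end{rmrk}

\subsection{First-order conditions of stationarity}
For a cost multiplier $\alpha\ge0$, the pre-Hamiltonian and its augmented form are
\[
H^\alpha(x,u,p):=\alpha\,\ell(x,u)+p\cdot f(x,u),\qquad
L^\alpha(x,u,p,\nu):=H^\alpha(x,u,p)+\nu\cdot c(x,u).
\]

\begin{dfntn}[Stationary point]
An \emph{$\alpha$-multiplier} of an admissible pair $(x,u)$ is an element $(p,\mu,\nu,\lambda)$ of $\BV^n\times\BV^{n_g}\times (L^\infty)^{n_c}\times\R^{n_h}$ such that
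\begin{subequations}\label{eq:stat}
\begin{gather}
-\dd p=L^\alpha_x(x,u,p,\nu)\,\dd t+g'(x)^\top\dd\mu,\label{eq:adj}\\
L^\alpha_u(x,u,p,\nu)=0\ \text{ a.e.},\label{eq:Lu}\\
p(0)=-h_{x(0)}^\top\lambda,\qquad p(T)=\alpha\,\varphi'(x(T))+h_{x(T)}^\top\lambda,\label{eq:trans}\\
\dd\mu\ge0,\qquad \mu(T)=0,\qquad \int_0^Tg_i(x)\,\dd\mu_i=0\ \text{ for all } i,\label{eq:compg}\\
\nu\ge0,\qquad \nu_i\,c_i(x,u)=0\ \text{ a.e., for all } i.\label{eq:compc}
\end{gather}
\end{subequations}
When $\alpha=1$, we call $(x,u,p,\mu,\nu,\lambda)$ a \emph{stationary point}.
\end{dfntn}

\subsection{Penalized optimal control problem}
Let $\psi(s):=-\log(-s)$ for $s<0$ and $\psi(s):=+\infty$ for $s\ge0$. For $\epsilon>0$, the penalized problem is to minimize
\[
J_\epsilon(x,u):=J(x,u)+\epsilon\int_0^T\Big[\sum_i\psi(g_i(x))+\sum_i\psi(c_i(x,u))\Big]\dd t
\]
subject to \eqref{eq:dyn}. Its first-order conditions \cite[Definition 2.15]{Mal} can be written as follows.

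\begin{dfntn}[Penalized stationary point]
Let $(x,u)$ be admissible with $g(x)<0$ and $c(x,u)<0$ a.e., and set
\begin{equation}\label{eq:barrier}
\lambda^g_i:=-\frac{\epsilon}{g_i(x)},\qquad \nu_i:=-\frac{\epsilon}{c_i(x,u)}.
\end{equation}
Given $p\in W^{1,1}$ and $\lambda\in\R^{n_h}$, we call $(x,u,p,\lambda)$ a \emph{penalized stationary point} if \eqref{eq:Lu} and \eqref{eq:trans} hold with $\alpha=1$, and
\begin{equation}\label{eq:penadj}
-\dot p=L^1_x(x,u,p,\nu)+g'(x)^\top\lambda^g\quad\text{a.e.}
\end{equation}
\end{dfntn}

Lemma~\ref{lem:barrier} shows that $\nu\in L^\infty$ and $\lambda^g\in L^1$. We put $\mu(t):=-\int_t^T\lambda^g\,\dd s$, so that $\dd\mu=\lambda^g\dd t$.

The other three assumptions of \cite{Mal}, numbered there 2.3, 2.5 and 2.16, play no part in our convergence proof. We record them because a counterexample must satisfy them.

\begin{ssmptn}\label{ass:extra}\leavevmode
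\begin{enumerate}[label=\alph*)]
\item Each local minimizer of \eqref{eq:ocp} is a limit, for the norm $\norm{u}_{L^1}+|x(0)|$, of admissible pairs with $\max_t g_i(x)<0$ and $\operatorname{ess\,sup}_t c_i(x,u)<0$ for all $i$.
\item The endpoints $(x(0),x(T))$ of the local minimizers of \eqref{eq:ocp} form a bounded set.
\item At each penalized stationary point, $H^1_{uu}(x,u,p)$ is positive semidefinite a.e.
\end{enumerate}
\end{ssmptn}

\subsection{Contribution of the paper}
From now on, $\epsilon_k\downarrow0$ and $(x_k,u_k,p_k,\lambda_k)$ is a penalized stationary point for $\epsilon_k$, with associated functions $\mu_k$ and $\nu_k$. We say that this sequence has the \emph{convergence property} if there is a stationary point $(\bx,\bu,\bp,\bar\mu,\bar\nu,\bar\lambda)$ such that, along a subsequence,
\begin{equation}\label{eq:convu}
\norm{u_k-\bu}_{L^1}\to0
\end{equation}
and
\begin{equation}\label{eq:convrest}
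\begin{gathered}
\norm{x_k-\bx}_{L^\infty}\to0,\qquad \lambda_k\to\bar\lambda,\qquad \norm{p_k-\bp}_{L^1}\to0,\\
\norm{\nu_k-\bar\nu}_{L^1}\to0,\qquad \dd\mu_k\wstar\dd\bar\mu.
\end{gathered}
\end{equation}
Theorem 2.17 of \cite{Mal} asserts that every such sequence has this property under Assumptions \ref{ass:smooth}--\ref{ass:rob} and \ref{ass:extra}. Our first result disproves it.

\begin{thrm}\label{thm:counter}
There is a problem with $C^\infty$ data and exactly one local minimizer that satisfies Assumptions \ref{ass:smooth}--\ref{ass:rob} and \ref{ass:extra} and has a sequence of penalized stationary points such that
\begin{enumerate}[label=\roman*)]
\item each $(x_k,u_k)$ is a global minimizer of its penalized problem;
\item $\norm{u_k-u_j}_{L^1}=8$ whenever $k\ne j$;
\item $x_k$ converges uniformly to a curve that solves $\dot x=f(x,u)$ for no control $u$.
\end{enumerate}
\end{thrm}

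To state the corrected theorem, we introduce the scaled multipliers
\[
\alpha_k:=\frac{1}{1+|\lambda_k|+|\mu_k(0)|+\norm{\nu_k}_{L^1}},\qquad
(\hp_k,\hmu_k,\hnu_k,\hla_k):=\alpha_k\,(p_k,\mu_k,\nu_k,\lambda_k).
\]
A \emph{scaled limit} is a pointwise limit $(\bx,\alpha,\hp)$ of a subsequence of $(x_k,\alpha_k,\hp_k)$. Scaled limits exist when $(x_k(0))$ is bounded, by Lemma~\ref{lem:extract}. Given one, let $S(t)$ be the set of $w\in K(\bx(t))$ such that
\[
H^\alpha_u(\bx(t),w,\hp(t))\cdot(w'-w)\ge0\quad\text{whenever } c(\bx(t),w')<0.
\]

\begin{thrm}\label{thm:main}
Let Assumptions \ref{ass:smooth}--\ref{ass:rob} hold, and let $(x_k(0))$ be bounded.
\begin{enumerate}[label=\roman*)]
\item The convergence property holds if and only if $(u_k)$ has an $L^1$-convergent subsequence.
\item It holds if, for some scaled limit, $S(t)$ is a single point for a.e.\ $t$.
\item Suppose that $f$ is affine in $u$. Then there are a stationary point and a subsequence for which \eqref{eq:convrest} holds and $u_k\wstar\bu$ in $L^\infty$. Moreover, $u_k(t)\to\bu(t)$ for a.e.\ $t$ at which $H^1(\bx(t),\cdot,\bp(t))$ has a unique minimizer on $K(\bx(t))$. In particular, the convergence property holds if $\ell$ is also strictly convex in $u$.
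\end{enumerate}
\end{thrm}

\begin{rmrk}
By \eqref{eq:convrest}, the convergence property forces $(x_k(0))$ to have a bounded subsequence. Part i), applied to subsequences, therefore covers every case in which the conclusion of \cite[Theorem 2.17]{Mal} is true. The hypothesis of ii) holds, for example, if for a.e.\ $t$ some $w'$ satisfies $c(\bx(t),w')<0$ and $H^\alpha(\bx(t),\cdot,\hp(t))$ is convex with a unique minimizer on $K(\bx(t))$. Part iii) allows singular arcs. For singular arcs with $f$ nonlinear in $u$, we give no criterion beyond i).
\end{rmrk}

\section{Preliminary results}\label{sec:prelim}

Assumptions \ref{ass:smooth}--\ref{ass:rob} are in force in Sections \ref{sec:prelim}--\ref{sec:proof}. The first three lemmas draw the standard consequences of convexity and of the constraint qualifications. The fourth is needed only for Theorem~\ref{thm:main} iii).

\begin{lmm}\label{lem:mixed}
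Let $(x,u)$ be admissible. There is $\delta>0$ such that, for a.e.\ $t$, some $w_t\in\R^m$ satisfies $|w_t-u(t)|\le1$ and $c(x(t),w_t)\le-2\delta\one$.
\end{lmm}

\begin{proof}
Let $A$ be the matrix formed by the rows of $c_u(x(t),u(t))$ with index in $I(t)$. Put $v:=-A^\top(AA^\top)^{-1}\one$, or $v:=0$ if $I(t)$ is empty. By Assumption~\ref{ass:licq}, $v$ is well defined, $Av=-\one$ and $|v|\le\sqrt{n_c}/\gamma$. Taylor's formula gives a constant $C$, independent of $t$, such that for $0<s\le1$
\[
c_i(x(t),u(t)+sv)\le
\begin{cases}-s+Cs^2&\text{if } i\in I(t),\\ -\beta+Cs&\text{if } i\notin I(t).\end{cases}
\]
Take $w_t:=u(t)+sv$ with $s$ small and independent of $t$.
\end{proof}

The points $w_t$ are used only in pointwise inequalities, so their measurability is irrelevant.

\begin{lmm}\label{lem:barrier}
At a penalized stationary point, for a.e.\ $t$ and all $w\in\R^m$,
\begin{equation}\label{eq:key}
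-\nu(t)\cdot c(x(t),w)\le n_c\,\epsilon+H^1_u(x(t),u(t),p(t))\cdot(w-u(t)).
\end{equation}
Moreover, $\nu\in L^\infty$ and $\lambda^g\in L^1$.
\end{lmm}

\begin{proof}
Take the scalar product of $c(x,w)\ge c(x,u)+c_u(x,u)(w-u)$ with $\nu\ge0$. Since $\nu\cdot c(x,u)=-n_c\epsilon$ and $c_u^\top\nu=-H^1_u$, this is \eqref{eq:key}. The choice $w=w_t$ gives $2\delta\,\one\cdot\nu\le n_c\epsilon+|H^1_u|$, so $\nu\in L^\infty$. Hence $g'(x)^\top\lambda^g\in L^1$ by \eqref{eq:penadj}. Assumption~\ref{ass:rob} provides a bounded $z$ and $r>0$ with $g+g'z\le-r\one$. Therefore $0\le r\,\one\cdot\lambda^g\le n_g\epsilon-z\cdot g'(x)^\top\lambda^g$, and $\lambda^g\in L^1$.
\end{proof}

\begin{lmm}\label{lem:normal}
Every $0$-multiplier of an admissible pair has $\mu=0$, $\nu=0$ and $\lambda=0$.
\end{lmm}

\begin{proof}
Take $(z,v)$ as in \eqref{eq:rob} with $(e_g,e_c,e_h)=-r(\one,\one,\lambda)$ and $r>0$ small. We use in turn \eqref{eq:trans}, integration by parts, \eqref{eq:adj}--\eqref{eq:Lu}, and \eqref{eq:compg}--\eqref{eq:compc}:
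\begin{align*}
-r|\lambda|^2&=p(T)\cdot z(T)-p(0)\cdot z(0)
=\int_0^Tp\cdot(f_xz+f_uv)\,\dd t+\int_0^Tz\cdot\dd p\\
&=-\int_0^T\nu\cdot(c_xz+c_uv)\,\dd t-\int_0^T(g'z)\cdot\dd\mu\\
&=-\int_0^T\nu\cdot(c+c_xz+c_uv)\,\dd t-\int_0^T(g+g'z)\cdot\dd\mu\\
&\ge r\int_0^T\one\cdot\nu\,\dd t+r\int_0^T\one\cdot\dd\mu.
\end{align*}
Since $\nu\ge0$, $\dd\mu\ge0$ and $\mu(T)=0$, the claim follows.
\end{proof}

The next fact is well known; see for instance \cite{Artstein}.

\begin{lmm}\label{lem:weak}
If $y_k\wstar y$ in $L^\infty([0,T];\R^d)$, then for a.e.\ $t$ the vector $y(t)$ is a convex combination of cluster points of $(y_k(t))$.
\end{lmm}

\begin{proof}
The sequence is bounded in $L^\infty$. For $e\in\mathbb Q^d$ and measurable $E$, Fatou's lemma gives $\int_Ee\cdot y\,\dd t\le\int_E\limsup_k e\cdot y_k\,\dd t$. Hence, for a.e.\ $t$, we have $e\cdot y(t)\le\max_{w\in\Omega(t)}e\cdot w$ for all $e\in\mathbb Q^d$, where $\Omega(t)$ is the compact set of cluster points. By continuity this holds for all $e\in\R^d$. So $y(t)$ cannot be strictly separated from the convex hull of $\Omega(t)$, which is compact.
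\end{proof}

\section{Existence of converging sequences}\label{sec:existence}

In this section and the next, $(x_k(0))$ is bounded and subsequences are not relabeled. By homogeneity, $(\hp_k,\hmu_k,\hnu_k,\hla_k)$ satisfies \eqref{eq:adj}--\eqref{eq:trans} along $(x_k,u_k)$ with cost multiplier $\alpha_k$. In addition,
\begin{gather}
\alpha_k+|\hla_k|+|\hmu_k(0)|+\norm{\hnu_k}_{L^1}=1,\label{eq:norm}\\
g_i(x_k)\,\dd\hmu_{k,i}=-\alpha_k\epsilon_k\,\dd t,\qquad \hnu_{k,i}\,c_i(x_k,u_k)=-\alpha_k\epsilon_k,\label{eq:compk}
\end{gather}
and, since $\alpha_k\le1$, \eqref{eq:key} gives, for a.e.\ $t$ and all $w$,
\begin{equation}\label{eq:keyk}
-\hnu_k\cdot c(x_k,w)\le n_c\,\epsilon_k+H^{\alpha_k}_u(x_k,u_k,\hp_k)\cdot(w-u_k).
\end{equation}

We use Helly's theorems in the following form \cite[Chapter VIII]{Natanson}. A sequence $(y_k)$ that is bounded in supremum norm and in total variation has a subsequence converging at every point of $[0,T]$ to some $y\in\BV$, and then $\dd y_k\wstar\dd y$. As the variations are bounded, it follows that $\int\phi_k\,\dd y_k\to\int\phi\,\dd y$ whenever continuous functions $\phi_k$ converge uniformly to $\phi$.

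\begin{lmm}\label{lem:extract}
The functions $u_k$, $x_k$ and $\hp_k$ are bounded in $L^\infty$, uniformly in $k$. Every subsequence has a further subsequence along which $x_k\to\bx$ uniformly, $(\alpha_k,\hla_k)\to(\alpha,\hla)$, and $(\hp_k,\hmu_k)$ converges pointwise to some $(\hp,\hmu)$ of bounded variation, with $\dd\hp_k\wstar\dd\hp$ and $\dd\hmu_k\wstar\dd\hmu$.
\end{lmm}

\begin{proof}
Assumption~\ref{ass:bound} bounds $u_k$ and $x_k$, hence also $\dot x_k$, so the Arzel\`a--Ascoli theorem applies to $(x_k)$. By \eqref{eq:norm}, $(\alpha_k,\hla_k)$ is bounded and each $\hmu_{k,i}$ is nondecreasing with values in $[-1,0]$. By \eqref{eq:trans} and \eqref{eq:penadj}, there is a constant $C$ independent of $k$ such that
\[
|\hp_k(T)|\le C,\qquad |\dot{\hp}_k|\le C\big(1+|\hp_k|+|\hnu_k|+|\dot{\hmu}_k|\big).
\]
The last two terms have bounded integrals. Gr\"onwall's inequality therefore bounds $\hp_k$ in $L^\infty$, and then $\dot{\hp}_k$ is bounded in $L^1$. Apply Helly's theorems to $(\hp_k,\hmu_k)$.
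\end{proof}

Fix a subsequence as in Lemma~\ref{lem:extract}.

\begin{lmm}\label{lem:nu}
Suppose that $(\bx,\bu)$ is admissible for some $\bu$. Then $(\hnu_k)$ is bounded in $L^\infty$. For a.e.\ $t$, every cluster point $(w,\eta)$ of $(u_k(t),\hnu_k(t))$ satisfies
\begin{equation}\label{eq:kkt}
\begin{gathered}
w\in K(\bx(t)),\qquad \eta\ge0,\qquad \eta\cdot c(\bx(t),w)=0,\\
L^\alpha_u(\bx(t),w,\hp(t),\eta)=0,
\end{gathered}
\end{equation}
and for $w=\bu(t)$ this system has at most one solution $\eta$.
\end{lmm}

\begin{proof}
Apply Lemma~\ref{lem:mixed} to $(\bx,\bu)$. The points $w_t$ are bounded and $x_k\to\bx$ uniformly, so for all large $k$ we have $c(x_k(t),w_t)\le-\delta\one$ for a.e.\ $t$. With $w=w_t$, the left side of \eqref{eq:keyk} is at least $\delta\,\one\cdot\hnu_k(t)$ and the right side is bounded uniformly in $k$ and $t$. This proves the bound. Passing to the limit in \eqref{eq:Lu} and \eqref{eq:compk} at fixed $t$ gives \eqref{eq:kkt}. For $w=\bu(t)$, the difference of two solutions is supported in the active indices and annihilated by $c_u^\top$, so it vanishes by Assumption~\ref{ass:licq}.
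\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first pass to the limit in the optimality system under three conditions, and then check these conditions in each case. Write
\[
\zeta_k:=L^{\alpha_k}_x(x_k,u_k,\hp_k,\hnu_k).
\]

\subsection{Stationarity of the limit point}

\begin{lmm}\label{lem:limit}
Suppose that, along a subsequence as in Lemma~\ref{lem:extract}, there are $\bu$ and $\hnu$ such that
\begin{enumerate}[label=\alph*)]
\item $(\bx,\bu)$ is admissible;
\item for a.e.\ $t$, $\hnu_k(t)\to\hnu(t)$ and $(\bu(t),\hnu(t))$ satisfies \eqref{eq:kkt};
\item $\zeta_k\wstar L^\alpha_x(\bx,\bu,\hp,\hnu)$ in $L^\infty$.
\end{enumerate}
Then $\alpha>0$. With $(\bp,\bar\mu,\bar\nu,\bar\lambda):=\alpha^{-1}(\hp,\hmu,\hnu,\hla)$, the point $(\bx,\bu,\bp,\bar\mu,\bar\nu,\bar\lambda)$ is stationary and \eqref{eq:convrest} holds.
\end{lmm}

\begin{proof}
By Lemmas \ref{lem:extract} and \ref{lem:nu} and dominated convergence, $\hp_k\to\hp$ and $\hnu_k\to\hnu$ in $L^1$, and $\hnu\in L^\infty$. Equation \eqref{eq:adj} passes to the limit by c), the weak~$\ast$ convergence of $\dd\hp_k$ and $\dd\hmu_k$, and the uniform convergence of $g'(x_k)$. Conditions \eqref{eq:Lu} and \eqref{eq:compc} are contained in b). Pointwise convergence gives \eqref{eq:trans}, $\dd\hmu\ge0$ and $\hmu(T)=0$. By \eqref{eq:compk},
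\[
\int_0^Tg_i(\bx)\,\dd\hmu_i=\lim_k\int_0^Tg_i(x_k)\,\dd\hmu_{k,i}=-\lim_k\alpha_k\epsilon_kT=0.
\]
Thus $(\hp,\hmu,\hnu,\hla)$ is an $\alpha$-multiplier of $(\bx,\bu)$. Each term of \eqref{eq:norm} converges, so
\[
\alpha+|\hla|+|\hmu(0)|+\norm{\hnu}_{L^1}=1.
\]
Lemma~\ref{lem:normal} now excludes $\alpha=0$. Dividing by $\alpha_k\to\alpha>0$ gives the result.
\end{proof}

\subsection{Strongly convergent controls: proof of i)}
Necessity is \eqref{eq:convu}. For sufficiency, take a subsequence with $u_k\to\bu$ in $L^1$ and a.e., and apply Lemma~\ref{lem:extract}. The constraints pass to the limit, as does the integral form of the state equation by dominated convergence. This gives a). By Lemma~\ref{lem:nu}, for a.e.\ $t$ the sequence $(\hnu_k(t))$ is bounded and has only one cluster point, namely the solution of \eqref{eq:kkt} with $w=\bu(t)$. This gives b). Finally, $(\zeta_k)$ is bounded in $L^\infty$ and converges a.e.\ to $L^\alpha_x(\bx,\bu,\hp,\hnu)$, which gives c). Lemma~\ref{lem:limit} completes the proof.\qed

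\subsection{Compactness of the controls: proof of ii)}
Work along the subsequence that defines the scaled limit, and fix $t$ outside a null set. Let $w$ be a cluster point of $(u_k(t))$; then $w\in K(\bx(t))$. If $c(\bx(t),w')<0$, then $c(x_k(t),w')<0$ for large $k$, and \eqref{eq:keyk} gives
\[
0\le n_c\,\epsilon_k+H^{\alpha_k}_u(x_k(t),u_k(t),\hp_k(t))\cdot(w'-u_k(t)).
\]
In the limit, $w\in S(t)$. So the bounded sequence $(u_k(t))$ has only one cluster point. Hence $(u_k)$ converges a.e.\ and in $L^1$, and i) applies.\qed

\subsection{Control-affine dynamics: proof of iii)}
Take a subsequence as in Lemma~\ref{lem:extract} with $u_k\wstar\bu$. We check the three conditions of Lemma~\ref{lem:limit}, using that $L^\alpha(y,\cdot,p,\eta)$ is now convex for all $y$, $p$ and $\eta\ge0$.

\smallskip
\noindent\emph{a) Admissibility.}
Since $f$ is affine in $u$, we have $f(x_k,u_k)\wstar f(\bx,\bu)$, so $\dot{\bx}=f(\bx,\bu)$. The constraints given by $g$ and $h$ pass to the uniform limit. For a.e.\ $t$, the cluster points of $(u_k(t))$ lie in the convex set $K(\bx(t))$, and so does $\bu(t)$ by Lemma~\ref{lem:weak}.

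\smallskip
\noindent\emph{b) Mixed-constraint multipliers.}
Fix $t$ outside a null set, and abbreviate $H(w):=H^\alpha(\bx(t),w,\hp(t))$ and $c(w):=c(\bx(t),w)$. Let $M(t)$ be the convex set of minimizers of $H$ on $K(\bx(t))$. If $(w,\eta)$ satisfies \eqref{eq:kkt}, then $w$ minimizes the convex function $H+\eta\cdot c$ on $\R^m$. Hence, for all $w'\in K(\bx(t))$,
\begin{equation}\label{eq:saddle}
H(w)=H(w)+\eta\cdot c(w)\le H(w')+\eta\cdot c(w')\le H(w').
\end{equation}
The sequence $(u_k(t),\hnu_k(t))$ is bounded, so any cluster point of one component extends to a cluster point of the pair. By Lemma~\ref{lem:nu} and \eqref{eq:saddle}, every cluster point of $(u_k(t))$ lies in $M(t)$. Lemma~\ref{lem:weak} then gives $\bu(t)\in M(t)$.

For $w'=\bu(t)$, both inequalities in \eqref{eq:saddle} are therefore equalities. This says that $(\bu(t),\eta)$ satisfies \eqref{eq:kkt} for every cluster point $\eta$ of $(\hnu_k(t))$. The uniqueness in Lemma~\ref{lem:nu} yields b).

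\smallskip
\noindent\emph{c) Adjoint equation.}
The sequence $(\zeta_k)$ is bounded in $L^\infty$, so we may assume that $\zeta_k\wstar\zeta$. Fix $t$ outside a null set and put $\Lambda(y,w):=L^\alpha(y,w,\hp(t),\hnu(t))$. Lemma~\ref{lem:weak}, applied to $(u_k,\zeta_k)$, gives finitely many cluster points $w_j$ of $(u_k(t))$ and convex weights $\theta_j$ such that
\[
\bu(t)=\sum_j\theta_jw_j,\qquad \zeta(t)=\sum_j\theta_j\,\Lambda_y(\bx(t),w_j).
\]
By convexity, the function
\[
y\longmapsto\sum_j\theta_j\,\Lambda(y,w_j)-\Lambda(y,\bu(t))
\]
is nonnegative on $\R^n$. It vanishes at $y=\bx(t)$, because by \eqref{eq:kkt} the points $w_j$ and $\bu(t)$ all minimize $\Lambda(\bx(t),\cdot)$. Its gradient at $\bx(t)$ is therefore zero, that is, $\zeta(t)=\Lambda_y(\bx(t),\bu(t))$. This is c).

\smallskip
Lemma~\ref{lem:limit} gives the stationary point and \eqref{eq:convrest}. Since $\alpha>0$, $M(t)$ is the set of minimizers of $H^1(\bx(t),\cdot,\bp(t))$ on $K(\bx(t))$. It contains $\bu(t)$ and all cluster points of $(u_k(t))$, so $u_k(t)\to\bu(t)$ when it is a single point. If $\ell$ is strictly convex in $u$, this is the case for a.e.\ $t$, and dominated convergence gives \eqref{eq:convu}.\qed

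\section{Primal-dual convergence}\label{sec:pd}

The primal-dual method of \cite[Section 6]{Mal} treats $\lambda^g$ and $\nu$ as unknowns. It replaces \eqref{eq:barrier} by
\[
\mathrm{FB}(\lambda^g_i,g_i(x),\epsilon)=0,\qquad \mathrm{FB}(\nu_i,c_i(x,u),\epsilon)=0,
\]
where $\mathrm{FB}(a,b,\epsilon):=a-b-\sqrt{a^2+b^2+2\epsilon}$.

\begin{crllr}
Theorems \ref{thm:counter} and \ref{thm:main} also hold for the solutions of the primal-dual system.
\end{crllr}

\begin{proof}
The equation $\mathrm{FB}(a,b,\epsilon)=0$ means that $a\ge b$ and $ab=-\epsilon$, that is, $b<0$ and $a=-\epsilon/b$. So the two systems have the same solutions.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Oscillating minimizers: proof of Theorem \ref{thm:counter}}

\subsubsection{Problem presentation}
The barrier will force a motion at unit speed on a circle whose radius tends to zero. Identify $\R^2$ with $\mathbb C$, keeping the real scalar product. The state is $x=(\xi,a,y)\in\mathbb C\times\R\times\R$ and the control is $u\in\mathbb C$. Take $T=2\pi$, $\varphi=0$ and
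\begin{gather*}
\ell(x,u):=|\xi|^2+21a^2-2a\,(\ii\xi)\cdot u=|\ii\xi-au|^2+(21-|u|^2)\,a^2,\\
\dot\xi=u,\qquad \dot a=0,\qquad \dot y=\sqrt{1+|u|^2},\\
h:=y(0),\qquad g:=-a,\qquad c:=|u|^4-81.
\end{gather*}
The constraints are thus $y(0)=0$, $a\ge0$ and $|u|\le3$.

\subsubsection{Verification of the assumptions}
The data are smooth, $\ell$ is affine in $u$, and $c$ is convex, so Assumption~\ref{ass:smooth} holds. Assumption~\ref{ass:bound} follows from the bound $|u|\le3$ and from $|f|\le1+2|u|$. Assumption~\ref{ass:licq} holds with $\beta=\gamma=1$, because $|c_u|=4|u|^3$. For Assumption~\ref{ass:rob}, take $v=-u$ and $z(0)=(0,1,e_h)$. Then
\[
g+g'z=-a-1\le-1,\qquad c+c_uv=-3|u|^4-81\le-81.
\]

The pair with $(\xi,a,u)=0$ and $y(t)=t$ is a global minimizer, since $\ell\ge0$ when $|u|\le3$. Given any other admissible pair, multiply $(\xi,a,u)$ by $\theta\in(0,1]$ and recompute $y$. The new pair is admissible, and the derivative of its cost at $\theta=1$ is
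\[
\int_0^{T}\big(2|\xi|^2+42a^2-6a\,(\ii\xi)\cdot u\big)\dd t\ge2\int_0^{T}\big(|\xi|^2-9a|\xi|+21a^2\big)\dd t.
\]
This is positive, because $9^2<4\cdot21$ and $(\xi,a)$ is not identically zero. Hence there is no other local minimizer, and Assumption~\ref{ass:extra} b) holds. The minimizer is the limit of the strictly admissible pairs with $\xi=u=0$ and $a\downarrow0$, which gives a).

At any penalized stationary point, the last component of $p$ has zero derivative and vanishes at $T$. So it is identically zero, and $H^1(x(t),\cdot,p(t))$ is affine. This gives c).

\subsubsection{Results}
Put $s:=|u|^2$. The integrand of $J_\epsilon$ is finite exactly when $a>0$ and $s<9$, and it then equals
\[
F_\epsilon(x,u)=|\ii\xi-au|^2+(21-s)\,a^2-\epsilon\log a-\epsilon\log(81-s^2).
\]
For fixed $u$, it is minimal when $\ii\xi=au$ and $a^2=\epsilon/(2(21-s))$. Up to a constant depending only on $\epsilon$, the minimal value is $\epsilon\,\Phi(s)$, where
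\[
\Phi(s):=\tfrac12\log(21-s)-\log(81-s^2),\qquad
\Phi'(s)=\frac{3(s-1)(27-s)}{2(21-s)(81-s^2)}.
\]
On $[0,9)$, $\Phi$ is minimal at $s=1$. Hence $F_\epsilon$ attains its global minimum at the points with $|u|=1$, $a=\sqrt{\epsilon/40}$ and $\ii\xi=au$. For $k\ge1$, set
\[
\epsilon_k:=\frac{40}{k^2},\qquad u_k(t):=e^{\ii kt},\qquad
x_k(t):=\Big(\frac{e^{\ii kt}}{\ii k},\ \frac1k,\ \sqrt2\,t\Big).
\]
This pair is admissible and minimizes $F_{\epsilon_k}$ at every time, which proves i). The gradient of $F_{\epsilon_k}$ vanishes along it, so it is a penalized stationary point with $p_k=0$ and $\lambda_k=0$. For $k\ne j$,
\[
\norm{u_k-u_j}_{L^1}=\int_0^{2\pi}2\,\Big|\sin\frac{(k-j)t}{2}\Big|\,\dd t=8,
\]
which is ii). Finally, $x_k(t)\to(0,0,\sqrt2\,t)$ uniformly. A trajectory with $\xi\equiv0$ has $u=0$ a.e., and hence $\dot y=1\ne\sqrt2$. This proves iii).\qed

\begin{rmrk}
The example locates the gap in \cite[Section 5.1]{Mal}. There $u_k(t)$ is expressed as an implicit function of $(x_k(t),p_k(t),\epsilon_k)$, and this function is taken to be continuous at $\epsilon=0$. The implicit function theorem does not give this, since the $u$-Hessian of the penalized pre-Hamiltonian may degenerate in the limit. Here that Hessian is of order $\epsilon_k$, and $(x_k,p_k,\epsilon_k)$ converges uniformly while $u_k$ oscillates.
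\end{rmrk}

\begin{rmrk}\label{rem:signexample}
To satisfy also the reversed condition of Remark~\ref{rem:sign}, add a state $b$ with $\dot b=0$, add $b^2$ to $\ell$, and multiply $c$ by $\omega(b):=2+\tanh b$. The direction with $v=u$ and with the $a$- and $b$-components of $z$ equal to $-1$ gives
\[
g'z=1,\qquad c_xz+c_uv=\omega'(b)(81-|u|^4)+4\omega(b)|u|^4\ge81\,\omega'(b)>0.
\]
A large multiple of it satisfies the reversed inequalities, and the $y$-component of $z(0)$ remains free. The unique local minimizer has $b=0$. The function $F_\epsilon$ gains the term $b^2-\epsilon\log\omega(b)$, which is minimized separately. The rest of the argument is unchanged.
\end{rmrk}

\subsection{An affine problem with control bounds}
Strong convergence of the controls is also asserted in \cite[Theorem 1]{MalAffine}, where $\ell$, $f$ and $c$ are all affine in $u$. The weak convergence in Theorem~\ref{thm:main} iii) cannot be improved in that class either. Consider
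\[
\min\ -\frac12\int_0^1x^2\,\dd t,\qquad \dot x=u,\qquad x(0)=x(1)=0,\qquad c:=(u-1,\,-u-1)\le0,
\]
with $g:=-1$. Assumption~\ref{ass:rob} holds with $v$ equal to $-u$ plus a small constant. Assumption~\ref{ass:extra} a) follows by multiplying $(x,u)$ by $\theta\uparrow1$. The other assumptions are immediate.

Let $\sigma:\R\to(-1,1)$ be the inverse of $w\mapsto2w/(1-w^2)$. The transversality conditions only determine $\lambda$, so the penalized stationary points are the solutions of
\[
\dot x=u=-\sigma(p/\epsilon),\qquad \dot p=x,\qquad x(0)=x(1)=0.
\]
The planar system $X'=-\sigma(P)$, $P'=X$ conserves the strictly convex and coercive function $X^2/2+\int_0^P\sigma$, and its only equilibrium is the origin. Its solution with $(X(0),P(0))=(0,1)$ is therefore nonconstant and periodic, with some period $\tau$. For $\epsilon_k:=(k\tau)^{-2}$, the functions
\[
x_k(t):=\frac{X(k\tau t)}{k\tau},\qquad p_k(t):=\epsilon_kP(k\tau t),\qquad u_k(t):=X'(k\tau t)
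\]
form a penalized stationary point. Since $X'$ is periodic with mean zero, $u_k\wstar0$, whereas $\norm{u_k}_{L^1}$ is a positive constant. So no subsequence converges in $L^1$.

\end{document}
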